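\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharpened probabilistic comparisons --\\ quadratic width replaces Gaussian width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Let $G$ be an $m\times n$ standard Gaussian matrix and let $\X$ be a compact subset of the unit sphere. The principles of Slepian and Gordon control the extrema of $\|Gx\|$ over $\X$, and more general minmax problems, through a linear Gaussian process. We show that a smaller process suffices. For every convex $1$-Lipschitz $f$, the expected minimum of $f(Gx)$ over $\X$ is at least that of the Gaussian process with the same mean and covariance, up to an error $O(N_*^{0.49})$. Here $N_*=\min\{n,\log|\X|\}$, and the natural scale is $N_*^{1/2}$. For the Euclidean norm, the Gaussian width $w$ gives way to the quadratic width $v\le w$, which is the Sherrington--Kirkpatrick ground state energy on $\X$. We prove
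\[
\E\min_{x\in\X}\|Gx\|\ge \sqrt m-v-\Delta,\qquad
\sqrt m+v-\Delta\le \E\max_{x\in\X}\|Gx\|\le \sqrt{m+2\sqrt m\,v+w^2}+\Delta,
\]
with $\Delta=O(1+w/\log(2+w))$, uniformly in $m$, $n$ and $\X$. For every set, both deviations from $\sqrt m$ tend to $v$ as $m\to\infty$, so $v$ is the optimal width. In particular, the expected distortion of a Gaussian embedding of any set is $(1+o(1))v/\sqrt m$ whenever $1\ll w^2\ll m$.

\vspace*{0.2in}\noindent{\bf Index Terms: Random processes; comparison principles; lifting; restricted singular values.}

\section{Introduction}\label{sec:intro}

This paper is about comparisons of random processes indexed by arbitrary sets. Let $G\in\R^{m\times n}$, $g\in\R^m$ and $h\in\R^n$ have i.i.d.\ standard normal entries. For a compact $\X\subset S^{n-1}$, let $w=w(\X)=\E\max_{x\in\X}h^Tx$ be its Gaussian width. Slepian's max principle \cite{Slep} and Gordon's minmax principle \cite{Gor85,Gor88} give
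\begin{equation}\label{eq:classical}
\E\|g\|-w\le \E\min_{x\in\X}\|Gx\|\le \E\max_{x\in\X}\|Gx\|\le \E\|g\|+w .
\end{equation}
These inequalities underlie the escape through a mesh theorem and Gaussian dimension reduction. For convex optimization problems, Gordon's principle is asymptotically exact \cite{TOH}. For general sets, \eqref{eq:classical} loses at leading order. Stojnic \cite{Sto16} derived both sides of \eqref{eq:classical} from one interpolation for $s\|Gx\|$, $s\in\{-1,1\}$, in which the minmax is treated as a max. He also gave a lifted version, based on exponential moments, that recovers part of the loss. This raises the question of which process should take the place of $h^Tx$ when nothing is assumed about $\X$.

Our answer is the Gaussian process with the \emph{same covariance} as the process under study. Let $f$ be convex and $1$-Lipschitz, for instance $f(z)=\max_{y\in\mathcal Y}(y^Tz+b(y))$ with $\mathcal Y$ in the unit ball. Let $Y$ be the centered Gaussian process with the covariance of $f(Gx)$. Theorem \ref{thm:minmax} states that
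\begin{equation}\label{eq:intro}
\E\min_{x\in\X}f(Gx)\ \ge\ \E f(g)-\E\max_{x\in\X}Y(x)-CN_*^{0.49},\qquad N_*=\min\{n,\log|\X|\}.
\end{equation}
Thus a minmax is bounded by a single Gaussian max. One always has $\E\max Y\le w$, so \eqref{eq:intro} sharpens Gordon's bound up to the error term. Up to that term, it is also the best bound that depends only on the mean and the covariance.

For the Euclidean norm, the relevant quantity is the \emph{quadratic width}
\begin{equation}\label{eq:v}
v=v(\X)=\E\max_{x\in\X}Q(x),\qquad Q(x)=\tfrac1{\sqrt2}\,x^TWx,
\end{equation}
where $W\in\R^{n\times n}$ has i.i.d.\ standard normal entries. It satisfies $v\le w$, and $v^2=w^2/2$ for orthonormal sets. Theorem \ref{thm:norm} gives the three bounds in the abstract. Up to their error term, they improve both sides of \eqref{eq:classical} and identify the leading constant in Gaussian dimension reduction for every set.

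Several earlier results are close to ours. For a single Gaussian vector, Paouris and Valettas \cite{PV} showed that the lower tail of a convex function is governed by its variance, and W.-K. Chen \cite{WKC} obtained a sharp form. Inequality \eqref{eq:intro} is a version of this phenomenon for processes. Tropp \cite{Tropp} compared the least eigenvalue of a sum of independent positive semidefinite matrices with that of a Gaussian matrix. That result concerns the full sphere and uses trace functions. Gaussian approximations for maxima of sums \cite{CCK} need many more summands than $\log|\X|$, whereas \eqref{eq:intro} holds for all $m$. Chaining bounds $\max|\|Gx\|^2-m|$ by a constant times $\sqrt m\,w+w^2$ \cite{KM}. Our upper bound has sharp coefficients, and for orthonormal sets it is the Laurent--Massart bound \cite{LM}. Multilevel lifting was developed in \cite{Sto23} under a stationarity assumption. Exact limits are now known for Hopfield and perceptron models with product or spherical spin spaces \cite{Hop1,Hop2,CM}. Those formulas are more precise for their models, while our comparisons apply to every set.

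The presentation has two parts. Section \ref{sec:gen} establishes a generic comparison and deduces \eqref{eq:intro}. Section \ref{sec:norm} treats the Euclidean norm with both signs. The proofs use a nested lifting of Guerra's type \cite{Guerra,Sto23}, an adaptively chosen path \cite{BM}, and Mourrat's idea of obtaining overlap concentration at the maximizer of a penalized free energy \cite{Mou21}. We also split $\X$ into pieces on which the free energy is regular. This idea appears in \cite{BoM,BCHIM}, where the pieces are orbits of a permutation group. Here there is no symmetry, and the pieces are built from the Gibbs measure.

\section{General concepts}\label{sec:gen}

Below, $C$ is an absolute constant that may change from line to line, and $\|\cdot\|$ is the Euclidean or the operator norm. The letters $g$ and $h$, with or without indices, denote standard Gaussian vectors. Gaussian concentration refers to the bound $\E e^{\theta(Z-\E Z)}\le e^{\theta^2L^2/2}$ for an $L$-Lipschitz function $Z$ of such a vector.

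Let $\X=\{x^{(1)},\dots,x^{(l)}\}\subset S^{n-1}$, let $a:\X\to\R$, and let $\varphi:\R^m\to\R$ be $1$-Lipschitz. A \emph{kernel} is a series $K(q)=\sum_{d\ge1}\kappa_dq^d$ with $\kappa_d\ge0$ and $K'(1)\le1$. We write $Y_K$ for the centered Gaussian process with covariance $K(x^Tx')$. For $A\subset\X$, the two quantities to be compared are
\[
\xi(A,\varphi)=\E\max_{x\in A}\big(a(x)+\varphi(Gx)\big),\qquad
\xi_K(A)=\E\max_{x\in A}\big(a(x)+Y_K(x)\big).
\]
Put $N=\log l$. We assume that $N$ exceeds a large absolute constant, since the final comparisons are trivial otherwise. For $\beta>0$ set
\begin{equation}\label{eq:par}
J=\lfloor N^{1/15}\rfloor,\qquad k=J^3+1,\qquad c=\frac{\beta}{k+1},\qquad c_j=jc,\qquad
\epsilon_\beta=\frac N\beta+\frac{\beta}{\sqrt J}.
\end{equation}
Let $V_k$ be a function of independent standard Gaussian vectors $\omega_1,\dots,\omega_k$. Its \emph{lifted value} is the number $V_0$ obtained from
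\begin{equation}\label{eq:rec}
V_{j-1}=c_j^{-1}\log\E_{\omega_j}e^{c_jV_j},\qquad j=k,\dots,1.
\end{equation}
Each step of \eqref{eq:rec} is a lifting in the sense of \cite{Sto16}.

\subsection{Handling a single Gaussian vector}\label{sec:single}

A \emph{path} is a sequence $0=p_0\le p_1\le\dots\le p_k\le1$, and $\Q$ is the set of paths with $p_k=1$. Let $\zeta_p$ equal $c_j$ on $(p_{j-1},p_j]$. Products and functions of sequences are taken entrywise. For a sequence $(u_1,\dots,u_k)$, with $u_0=0$, put
\[
\cL(u)=\frac12\sum_{j=1}^kc_j(u_j-u_{j-1})=\frac\beta2u_k-\frac c2\sum_{j=1}^ku_j .
\]
Then $\cL(u)\le0$ if $u\ge0$ and $u_k=0$. Also $\cL(K(q))=\frac12\int_0^1\zeta_qK'$ for $q\in\Q$.

Let $\Phi(\varphi,p)$ be the lifted value of $\varphi(\sum_j\sqrt{p_j-p_{j-1}}\,\omega_j)$. With $B$ a Brownian motion, it has the representation \cite{BD,AC}
\begin{equation}\label{eq:control}
\Phi(\varphi,p)=\sup_u\E\Big[\varphi\Big(B_{p_k}+\int_0^{p_k}\zeta_pu_\tau\,d\tau\Big)-\frac12\int_0^{p_k}\zeta_p\|u_\tau\|^2d\tau\Big],
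\end{equation}
where $u$ ranges over adapted processes in the unit ball. Indeed, for smooth $\varphi$, the recursion \eqref{eq:rec} solves $\partial_\tau V+\frac12\operatorname{tr}\nabla^2V+\frac12\zeta_p\|\nabla V\|^2=0$. By It\^o's formula, the expectation equals $\Phi(\varphi,p)-\frac12\E\int\zeta_p\|u-\nabla V\|^2$, and the feedback $u=\nabla V$ gives equality. Uniform approximation removes the smoothness assumption.

We need two consequences. First, take $\varphi_A(z)=\max_{x\in A}(a(x)+x^Tz)$ on $\R^n$. Exchanging the two maximizations, as in \cite{Mou23}, gives
\begin{equation}\label{eq:mart}
\Phi(\varphi_A,p)=\sup_{x}\E\Big[a(x)+x^TB_{p_k}+\frac12\int_0^{p_k}\zeta_p\|\E_\tau x\|^2d\tau\Big].
\end{equation}
Here $x$ ranges over $A$-valued functions of the Brownian path, and $\E_\tau$ is conditional on the path up to time $\tau$.

Second, let $f$ be convex and $1$-Lipschitz, and put $y=\nabla f(B_1)$. If $f=\sum_df_d$ is the Hermite expansion, then $K_f(q)=\sum_{d\ge1}q^d\,\E f_d(g)^2$ is a kernel, with
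\[
\Cov(f(Gx),f(Gx'))=K_f(x^Tx'),\qquad K_f'(\tau)=\E\|\E_\tau y\|^2 .
\]
Convexity gives $f(B_1+z)\ge f(B_1)+y^Tz$. For adapted $u$ we have $\E[-y^Tu_\tau-\frac12\|u_\tau\|^2]\le\frac12K_f'(\tau)$. Hence \eqref{eq:control} yields
\begin{equation}\label{eq:convex}
\Phi(-f,q)\le-\E f(g)+\cL(K_f(q)),\qquad q\in\Q .
\end{equation}
This is the only use of the convexity of $f$. The rest of the section transfers \eqref{eq:convex} from one vector to an arbitrary set.

\subsection{Computing the derivatives}\label{sec:der}

Let $A\subset\X$ be nonempty, and let $H(x)=H(x;\omega)$ be smooth in $\omega$ with bounded derivatives. Let $F$ be the lifted value of $V_k=\beta^{-1}\log\sum_{x\in A}e^{\beta H(x)}$. Define a probability law for $(\omega,x)$ by the density
\begin{equation}\label{eq:dens}
e^{\beta(H(x)-V_k)}\prod_{j=1}^ke^{c_j(V_j-V_{j-1})}=\exp\Big(\beta H(x)-c\sum_{j=0}^kV_j\Big)
\end{equation}
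with respect to Gaussian measure times counting measure. The factors on the left are its transition densities. We write $\av\cdot$ for its expectation and $\av\cdot_j$, $\Var_j$, $\Cov_j$ for conditioning on $\omega_1,\dots,\omega_j$. A superscript $j$ marks a copy of $(\omega,x)$ that shares $\omega_1,\dots,\omega_j$ and is conditionally independent of the original. The overlap at level $j$ is $R_j=x^Tx^j$.

Differentiating \eqref{eq:rec} in a parameter of $H$ gives $\partial V_j=\av{\partial H}_j$. If $H$ is affine in that parameter, then $\partial^2V_k=\beta\Var_k(\partial H)$ and $\partial^2V_{j-1}=\av{\partial^2V_j}_{j-1}+c_j\Var_{j-1}(\partial V_j)$. Therefore
\begin{equation}\label{eq:second}
c_{j+1}\Var_j(\partial H)\le\partial^2V_j\le\beta\Var_j(\partial H),\qquad 0\le j\le k.
\end{equation}
Suppose that a subvector $g$ of $\omega_i$ enters $H$ only through $\sqrt\sigma g$, and let $\nabla$ refer to that argument. Gaussian integration by parts in \eqref{eq:dens} gives
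\begin{equation}\label{eq:ibp}
\partial_\sigma F=\frac12\Big\langle\operatorname{tr}\nabla^2H+\beta\|\nabla H\|^2-c\sum_{j=i}^k\nabla H^T\av{\nabla H}_j\Big\rangle .
\end{equation}
The right side is continuous up to $\sigma=0$, so the formula also gives one-sided derivatives there.

Next, let $F'$ and $V'_j$ correspond to another function $H'$ of the same $\omega$ and to a nonempty $A'\subset A$. We have $e^{c_j(V'_{j-1}-V_{j-1})}=\av{e^{c_j(V'_j-V_j)}}_{j-1}$ and $c_j\le\beta$. Repeated use of Jensen's inequality gives
\begin{equation}\label{eq:tilt}
F'\le F+\beta^{-1}\log\big\langle 1_{A'}(x)\,e^{\beta(H'(x)-H(x))}\big\rangle .
\end{equation}

Every $H$ below contains a perturbation $\sum_j\lambda_jh_j^Tx$, where $h_j$ is a subvector of $\omega_j$ that appears nowhere else. By \eqref{eq:ibp},
\begin{equation}\label{eq:lam}
|\partial_{\lambda_j}F|\le2\beta|\lambda_j| .
\end{equation}
Let $\lambda^0$ have all entries equal to $2k/c$. If all $|\lambda_j|\le3k/c$, the perturbation changes $F$ by at most $\beta\|\lambda\|^2\le Ck^5/\beta\le C\epsilon_\beta$.

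\subsection{Handling the overlaps}\label{sec:over}

Let $\A$ be either the trivial $\sigma$-field or the one generated by $x$. Assume that
\begin{equation}\label{eq:hyp}
\lambda_j\ge k/c\qquad\text{and}\qquad\av{\Var(h_j^Tx\mid\A)}\le8(k+1),\qquad 1\le j\le k.
\end{equation}
We show that the overlaps are then close to an $\A$-measurable path.

The function $V_j$ depends on the $h_i$ only through $S_j=\sum_{i\le j}\lambda_ih_i$. Its gradient in $S_j$ is $\mu_j=\av x_j$. Let $D_j$ be its Hessian in $S_j$, and let $\Sigma_j=\Cov_j(x)$. By \eqref{eq:second}, $c_{j+1}\Sigma_j\preceq D_j\preceq\beta\Sigma_j$. Put $\mu_{k+1}=x$ and $\delta_j=\av{\|\mu_j-\mu_{j-1}\|^2}_{j-1}$. Since $\mu_j$ is a martingale in the unit ball, $\delta_j\le1$ and $\sum_j\av{\delta_j}\le1$.

\medskip\noindent\textbf{\emph{1) The covariances are small.}}
Fix $2\le j\le k$. The conditional law of $S_j$ and the remaining coordinates of $\omega_j$ is an exponential family with natural parameter $S_{j-1}/\lambda_j^2$. We have $\av{\mu_j}_{j-1}=\mu_{j-1}$, and integration by parts gives $\av{S_j}_{j-1}=S_{j-1}+\lambda_j^2c_j\mu_{j-1}$. Differentiating both identities in $S_{j-1}$ yields
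\[
\Cov_{j-1}(\mu_j,S_j)=\lambda_j^2D_{j-1},\qquad \Cov_{j-1}(S_j)=\lambda_j^2(I+\lambda_j^2c_jD_{j-1}).
\]
Cauchy--Schwarz along a top eigenvector of $D_{j-1}$ gives $\|D_{j-1}\|^2\le\delta_j(\lambda_j^{-2}+c_j\|D_{j-1}\|)$. Thus $\|D_{j-1}\|\le c_j\delta_j+1/\lambda_j$, and so $\|\Sigma_{j-1}\|\le\delta_j+1/k$. Also $\|\Sigma_k\|\le\delta_{k+1}$. With $\gamma_j=\av{\|\Sigma_j\|}^{1/2}$ we obtain
\begin{equation}\label{eq:cov}
\sum_{j=1}^k\gamma_j^2\le2,\qquad \sum_{j=1}^k\av{\|D_j\|}\le2\beta .
\end{equation}

\medskip\noindent\textbf{\emph{2) Block averages concentrate.}}
Split $\{1,\dots,k-1\}$ into consecutive blocks $I_1,\dots,I_J$ of length $J^2$. Put
\[
\rho_u=J^{-2}\sum_{j\in I_u}x^T\mu_j,\qquad\bar\rho_u=\av{\rho_u\mid\A}.
\]
Write $I_u=\{i,\dots,i'-1\}$. For fixed $x$, differentiate in the direction that moves $h_i$ by $x/\lambda_i$ and $h_{i'}$ by $-x/\lambda_{i'}$. This moves $S_j$ by $x$ for $j\in I_u$. It leaves $H$ and all other $S_j$ unchanged. With $Z=h_i^Tx/\lambda_i-h_{i'}^Tx/\lambda_{i'}$, integration by parts in \eqref{eq:dens} gives
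\[
\av{Z(\rho_u-\bar\rho_u)}=J^{-2}\sum_{j\in I_u}\av{x^TD_jx}-cJ^2\av{(\rho_u-\bar\rho_u)^2}.
\]
On the left we may subtract $\av{Z\mid\A}$ from $Z$. By \eqref{eq:hyp}, the left side is then at most $Cc$ in absolute value. With \eqref{eq:cov} we get
\begin{equation}\label{eq:block}
\av{(\rho_u-\bar\rho_u)^2}\le2(k+1)J^{-4}+CJ^{-2}\le C/J .
\end{equation}

\medskip\noindent\textbf{\emph{3) Block averages are nearly monotone.}}
For $i<j$,
\[
x^T\mu_j-x^T\mu_i=\|\mu_j-\mu_i\|^2+\mu_j^T(x-\mu_j)-\mu_i^T(x-\mu_i)+2\mu_i^T(\mu_j-\mu_i).
\]
The last three terms have $L^1$ norms at most $\gamma_j$, $\gamma_i$ and $2\gamma_i$. Similarly $\av{(-x^T\mu_j)_+}\le\gamma_j$. Pair $i$ with $j=i+J^2$ and set $\bar\rho_0=0$. Jensen's inequality and \eqref{eq:cov} give
\begin{equation}\label{eq:mono}
\sum_{u=1}^J\av{(\bar\rho_{u-1}-\bar\rho_u)_+}\le CJ^{-2}\sum_j\gamma_j\le CJ^{-1/2}.
\end{equation}
For $j\in I_u$, let $r_j$ be $\max(\bar\rho_0,\dots,\bar\rho_u)$ rounded down to a multiple of $1/J$. Set $r_k=1$. By \eqref{eq:block} and \eqref{eq:mono}, $\av{|\rho_u-r_j|}\le CJ^{-1/2}$ for $j\in I_u$. Moreover,
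\[
\av{|R_j-x^T\mu_j|}\le\gamma_j,\qquad \av{|x^T\mu_j-\rho_u|}\le\Big(\sum_{i\in I_u}\av{\delta_i}\Big)^{1/2},
\]
and both right sides average over $j$ to at most $CJ^{-1/2}$.

Let $\cR\subset\Q$ consist of the paths that are constant on blocks and take values in $J^{-1}\mathbb Z$. Then $|\cR|\le4^J$, and the three steps prove the following.

\begin{lemma}\label{lem:over}
Under \eqref{eq:hyp} there is an $\A$-measurable $r\in\cR$ with $\frac1k\sum_{j=1}^k\av{|R_j-r_j|}\le CJ^{-1/2}$.
\end{lemma}

\subsection{Handling $\xi(A,\varphi)$}\label{sec:upper}

We now bound $\xi(A,\varphi)$ from above by lifted values. By uniform approximation we may assume that $\varphi$ is smooth with bounded derivatives. Fix a path $p$. For $t\in[0,1]$, $q\in t\Q$ and $\lambda\in\R^k$, let $F(t,q,\lambda)$ correspond to
\begin{align*}
H(x)&=a(x)+\varphi(z)+\sum_j\Big(\sqrt{t(p_j-p_{j-1})}\,h_j'+\lambda_jh_j\Big)^Tx,\\
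z&=\sqrt{1-t}\,Gx+\sum_j\sqrt{q_j-q_{j-1}}\,g_j .
\end{align*}
Here $\omega_j=(g_j,h_j,h'_j)$, and $G$ is included in $\omega_1$. Our interpolating function is
\[
\psi(t)=\max_{q\in t\Q,\ \lambda\in\R^k}\Big\{F(t,q,\lambda)-\cL(pq)-4\beta\|\lambda-\lambda^0\|^2\Big\}.
\]
By \eqref{eq:lam} the maximum is attained, and every maximizer satisfies $|\lambda_j-\lambda_j^0|\le|\lambda_j|/4$. Hence $k/c\le\lambda_j\le3k/c$, and $\psi$ is continuous.

Fix $t<1$ and a maximizer $(q,\lambda)$. There $\partial^2_{\lambda_j}F\le8\beta$, so \eqref{eq:second} gives $\Var(h_j^Tx)\le8(k+1)$. Lemma \ref{lem:over} with trivial $\A$ provides a deterministic $r\in\cR$. Move along $(t+\eta,q+\eta r)$ with $\lambda$ fixed. This is allowed because $q+\eta r\in(t+\eta)\Q$.

The total variance of $z$ is constant along this move. So in \eqref{eq:ibp} the first two terms for $G$ cancel those for the $g_j$. With $y=\nabla\varphi(z)$, what remains is
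\[
\frac{d}{d\eta}\Big|_{\eta=0+}\Big(F(t+\eta,q+\eta r,\lambda)-\cL(p(q+\eta r))\Big)
=\frac c2\sum_{j=1}^k\big\langle(R_j-r_j)(y^Ty^j-p_j)\big\rangle\ge-C\beta J^{-1/2}.
\]
This is a multilevel form of the derivative computed in \cite{Sto16}. It bounds the lower right Dini derivative of $\psi$ at every $t<1$. Hence $\psi(0)\le\psi(1)+C\epsilon_\beta$.

At both endpoints we remove the perturbation, at a cost $C\epsilon_\beta$. At $t=0$, Jensen's inequality gives $\psi(0)\ge\xi(A,\varphi)-C\epsilon_\beta$. At $t=1$, the term $\varphi(z)$ does not depend on $x$ and is independent of the rest of $H$, so the lifted values add. Replacing $\beta^{-1}\log\sum e^{\beta(\cdot)}$ by a maximum costs at most $N/\beta$. We arrive at the following.

\begin{lemma}\label{lem:upper}
For every $\beta>0$, nonempty $A\subset\X$, $1$-Lipschitz $\varphi$ and path $p$,
\[
\xi(A,\varphi)\le\Phi(\varphi_A,p)+\max_{q\in\Q}\big\{\Phi(\varphi,q)-\cL(pq)\big\}+C\epsilon_\beta .
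\]
\end{lemma}

\subsection{Handling $\xi_K(\X)$}\label{sec:lower}

For the Gaussian process we need an estimate in the opposite direction, and for this we split $\X$. Assume that $\beta\le N$ and $\max a-\min a\le N$. For nonnegative $\sigma=(\sigma_0,\dots,\sigma_k)$ with $\sum_j\sigma_j\le1$, let $F(A,\sigma)$ correspond to
\[
H_\sigma(x)=a(x)+\sqrt{\sigma_0}\,Y_K(x)+\sum_{j=1}^k\big(\sqrt{\sigma_j}\,h'_j+\lambda^0_jh_j\big)^Tx .
\]
The process $Y_K$ is realized as a linear function of a separate subvector of $\omega_1$.

\medskip\noindent\textbf{\emph{1) Conditioning on the sample.}}
Now $H_\sigma(x)$ is affine in $\omega$, and each $V_j$ is convex in $\omega$ by H\"older's inequality. By \eqref{eq:dens}, the law of $\omega$ given $x$ has a log-concave density with respect to Gaussian measure. The Brascamp--Lieb inequality \cite{BL} says that such a law has covariance at most $I$. In particular \eqref{eq:hyp} holds with $\A$ generated by $x$. The same inequality applies to all exponential tilts of this law. Therefore $\av{e^{u^T\omega}\mid x}\le\exp(u^T\av{\omega\mid x}+\|u\|^2/2)$ for every vector $u$.

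Integration by parts for fixed $x$ gives $\av{Y_K(x)\mid x}=2\sqrt{\sigma_0}\,\pi_0(x)$ and $\av{x^Th_j'\mid x}=2\sqrt{\sigma_j}\,\pi_j(x)$, where
\[
\pi_0(x)=\frac\beta2K(1)-\frac c2\sum_{i=1}^k\av{K(R_i)\mid x},\qquad
\pi_j(x)=\frac\beta2-\frac c2\sum_{i=j}^k\av{R_i\mid x}.
\]
All these are at most $\beta$ in absolute value. Combine the two facts with \eqref{eq:tilt} and the identity $2\sqrt\sigma(\sqrt{\sigma'}-\sqrt\sigma)=\sigma'-\sigma-(\sqrt{\sigma'}-\sqrt\sigma)^2$. For $A'\subset A$ this gives
\begin{equation}\label{eq:taylor}
F(A',\sigma')\le F(A,\sigma)+\max_{x\in A'}\sum_{j=0}^k(\sigma_j'-\sigma_j)\pi_j(x)+2\beta\sum_{j=0}^k\Big(\sqrt{\sigma'_j}-\sqrt{\sigma_j}\Big)^2 .
\end{equation}

\medskip\noindent\textbf{\emph{2) One step.}}
Let $T=J^3$ and assume $\sigma_0\ge1/T$. Take $r(x)\in\cR$ from Lemma \ref{lem:over}. Call $x\in A$ \emph{good} if
\[
\frac1k\sum_j\av{|R_j-r_j(x)|\mid x}\le2CJ^{-1/2},
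\]
with the constant $C$ of that lemma. Group the good points into cells according to the value of $r(x)$. For a cell $A'$ with value $r$, define $\sigma'$ by
\[
\sigma_0'=\sigma_0-\frac1T,\qquad \sum_{i=1}^j(\sigma_i'-\sigma_i)=\frac{K'(r_j)}T\quad(1\le j\le k).
\]
The map $R\mapsto K'(r_j)R-K(R)$ is $2$-Lipschitz on $[-1,1]$. Hence, for $x\in A'$,
\begin{align}
T\sum_{j=0}^k(\sigma_j'-\sigma_j)\pi_j(x)&=\frac\beta2\big(K'(1)-K(1)\big)-\frac c2\sum_{j=1}^k\av{K'(r_j)R_j-K(R_j)\mid x}\nonumber\\
&\le\cL\big(rK'(r)-K(r)\big)+C\beta J^{-1/2}.\label{eq:step}
\end{align}

The set $A_1$ of points that are not good has probability at most $1/2$ by Markov's inequality. If it is nonempty, \eqref{eq:tilt} gives $F(A_1,\sigma)\le F(A,\sigma)-\beta^{-1}\log2$. We then repeat the construction on $A_1$ with the same $\sigma$, and continue in this way. By Jensen's inequality, every nonempty set satisfies
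\[
\min a\le F(\cdot,\sigma)\le\max a+N/\beta+\beta(1+\|\lambda^0\|^2)/2 .
\]
So nothing is left after $CN^2$ rounds. This partitions $A$ into at most $CN^24^J$ cells. Since $F(\cdot,\sigma)$ decreases from round to round, every cell obeys the combination of \eqref{eq:taylor} and \eqref{eq:step} with the original $F(A,\sigma)$ on the right.

\medskip\noindent\textbf{\emph{3) Iterating.}}
Start from $\X$ and $\sigma=(1,0,\dots,0)$. Apply the step $T$ times, each time to every current cell with its own $\sigma$. The final partition has at most $e^{CJ^4}$ cells. Each final cell $A$ has a history $r^1,\dots,r^T\in\cR$. It ends with $\sigma_0=0$ and $\sum_{i=1}^j\sigma_i=p_j$, where $p=T^{-1}\sum_uK'(r^u)$.

Along a history, at most $J+2$ coordinates of $\sigma$ move. Each moves monotonically in $[0,1]$, by at most $1/T$ per step. The last terms in \eqref{eq:taylor} therefore add up to at most $2\beta(J+2)T^{-1/2}\le C\epsilon_\beta$.

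At the start, Gaussian concentration gives $F(\X,\sigma)\le\xi_K(\X)+c/2+C\epsilon_\beta$. At the end, $F(A,\sigma)\ge\Phi(\varphi_A,p)-C\epsilon_\beta$. Summing the steps,
\[
\Phi(\varphi_A,p)\le\xi_K(\X)+\frac1T\sum_{u=1}^T\cL\big(r^uK'(r^u)-K(r^u)\big)+C\epsilon_\beta .
\]
Finally, let $q\in\Q$. The sequence $K(q)-K(r^u)-K'(r^u)(q-r^u)$ is nonnegative by convexity, and its last entry is zero. So $\cL$ is nonpositive on it, and we obtain the following.

\begin{lemma}\label{lem:lower}
Let $K$ be a kernel, $\beta\le N$ and $\max a-\min a\le N$. Then $\X$ has a partition into at most $e^{CJ^4}$ cells such that each cell $A$ has a path $p$ with $p_k=K'(1)$ and
\[
\Phi(\varphi_A,p)+\max_{q\in\Q}\cL\big(K(q)-pq\big)\le\xi_K(\X)+C\epsilon_\beta .
\]
\end{lemma}

\subsection{Connecting the pieces}\label{sec:connect}

Choose $\beta=\sqrt N J^{1/6}$, so that $\epsilon_\beta\le CN^{22/45}$. Suppose that for some real $\nu$
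\begin{equation}\label{eq:onevector}
\Phi(\varphi,q)\le\nu+\cL(K(q))\qquad\text{for all }q\in\Q .
\end{equation}
First discard the points with $a(x)<\max a-N$. This does not increase $\xi_K$. If $x_0$ maximizes $a$, it lowers $\xi$ by at most $e^{-N}\sum_x\E e^{\varphi(Gx)-\varphi(Gx_0)}\le e^2$. The lemmas use only that there are at most $e^N$ points, so they apply to the remaining set.

Lemmas \ref{lem:upper} and \ref{lem:lower} give $\xi(A,\varphi)\le\nu+\xi_K(\X)+C\epsilon_\beta$ for every cell $A$. The maximum over each cell is $1$-Lipschitz in $G$. By Gaussian concentration, passing to the union of $e^{CJ^4}$ cells costs at most $CJ^2$. Thus
\begin{equation}\label{eq:finite}
\xi(\X,\varphi)\le\nu+\xi_K(\X)+CN^{22/45}.
\end{equation}

The error can also be expressed through $n$. Given $G(x+x')$, the increment $\varphi(Gx)-\varphi(Gx')$ is an odd $\|x-x'\|$-Lipschitz function of a standard Gaussian vector. It is therefore subgaussian with parameter $\|x-x'\|$, an observation of Schechtman \cite{Sch}. Partition the sphere into at most $(3n)^n$ sets of diameter at most $2/n$. In each set, keep only a point of $\X$ with the largest $a$. By Dudley's bound on the modulus of continuity, this lowers $\xi$ by at most $C$. Since $22/45<0.49$, the error in \eqref{eq:finite} may be replaced by $Cn^{0.49}$.

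\begin{theorem}\label{thm:generic}
Let $\X\subset S^{n-1}$ be finite, $a:\X\to\R$ and $N_*=\min\{n,\log|\X|\}$. Let $\varphi:\R^m\to\R$ be $1$-Lipschitz and let $K$ be a kernel. If the single-vector inequality \eqref{eq:onevector} holds for all $k$ and $\beta$, then
\[
\E\max_{x\in\X}\big(a(x)+\varphi(Gx)\big)\le\nu+\E\max_{x\in\X}\big(a(x)+Y_K(x)\big)+CN_*^{0.49}.
\]
\end{theorem}
\begin{proof}
Combine \eqref{eq:finite} with the preceding reduction.
\end{proof}

\begin{theorem}\label{thm:minmax}
Let $\X$, $a$ and $N_*$ be as in Theorem \ref{thm:generic}. Let $f:\R^m\to\R$ be convex and $1$-Lipschitz, and let $Y$ be the centered Gaussian process with the covariance of $(f(Gx))_{x\in\X}$. Then
\[
\E\min_{x\in\X}\big(a(x)+f(Gx)\big)\ge\E f(g)+\E\min_{x\in\X}\big(a(x)+Y(x)\big)-CN_*^{0.49}.
\]
The same holds for compact $\X$ and continuous $a$.
\end{theorem}
\begin{proof}
By \eqref{eq:convex}, Theorem \ref{thm:generic} applies to $-a$, $\varphi=-f$, $K=K_f$ and $\nu=-\E f(g)$. Now use the symmetry of $Y$. A compact set is approximated by increasing finite subsets.
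\end{proof}

Three remarks place this result. First, $K_f(1)-K_f(R)\le1-R$ on $[-1,1]$. By the Sudakov--Fernique inequality, replacing $Y(x)$ by $h^Tx$ can only lower the right side, and the result is Gordon's bound. Second, $L^{-1/2}\sum_{i\le L}(f(z_i)-\E f(g))$ is convex and $1$-Lipschitz on $\R^{mL}$, with the same kernel as $f$. Its process converges to $Y$ as $L\to\infty$. So for each $\X$ and each such kernel, the main term cannot be improved. Third, the error does not depend on $a$. Adding independent Gumbel variables to $a$ in Theorem \ref{thm:generic} and averaging gives the same comparisons for the soft maxima of \cite{Sto16}, at every temperature.

\section{The Euclidean norm}\label{sec:norm}

We now take $a=0$ and $\varphi=s\|\cdot\|$, $s\in\{-1,1\}$. The process $Q$ in \eqref{eq:v} has kernel $q^2/2$. For $R=x^Tx'$,
\begin{equation}\label{eq:incr}
\E(Q(x)-Q(x'))^2=1-R^2=\Big(1-\frac{\|x-x'\|^2}4\Big)\|x-x'\|^2 ,
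\end{equation}
so $v\le w$ by the Sudakov--Fernique inequality. We write
\[
\Xi(v,w)=\sqrt{m+2\sqrt m\,v+w^2}.
\]
The set $\X$ remains finite until the statement of Theorem \ref{thm:norm}.

\subsection{$s=-1$ -- a sharpened Gordon principle}

Let $f$ be even, convex and $1$-Lipschitz. Then $K_f$ contains only even powers, and $K_f'(1)\le1$. Hence $K_f(1)-K_f(R)\le(1-R^2)/2$ on $[-1,1]$. The Sudakov--Fernique inequality gives $\E\max Y\le v$, and Theorem \ref{thm:minmax} becomes
\begin{equation}\label{eq:even}
\E\min_{x\in\X}f(Gx)\ge\E f(g)-v-CN_*^{0.49}.
\end{equation}
This covers every norm with Lipschitz constant at most one. For the Euclidean norm, $\E\|g\|\ge\sqrt m-1$.

\subsection{$s=1$ -- a sharpened Slepian principle}

\noindent\textbf{\emph{1) A lower bound.}}
For $x,x'\in\X$ and $y,y'\in S^{m-1}$, put $R=x^Tx'$ and $R'=y^Ty'$. Then $2(1-RR')\ge(1-R^2)+(1-R'^2)$. So the increments of $y^TGx$ dominate those of the sum of two independent quadratic processes. By the Sudakov--Fernique inequality, $\E\max\|Gx\|\ge v+v(S^{m-1})$.

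The number $2v(S^{m-1})$ is the expected top eigenvalue of an $m\times m$ matrix $(W+W^T)/\sqrt2$. Its tridiagonal form has a centered diagonal and off-diagonal entries $\chi_{m-1},\chi_{m-2},\dots$. Testing on the unit vector that is constant on the first $\lceil\sqrt m\rceil$ coordinates and zero elsewhere gives $v(S^{m-1})\ge\sqrt m-C$. Hence
\begin{equation}\label{eq:lowplus}
\E\max_{x\in\X}\|Gx\|\ge\sqrt m+v-C .
\end{equation}

\medskip\noindent\textbf{\emph{2) The single-vector term.}}
For the upper bound we first estimate the maximum in Lemma \ref{lem:upper}. Let $p,q\in\Q$, let $\Theta_1>0$, and put $\Theta(\tau)=\Theta_1+\int_\tau^1\zeta_p$. We claim that
\begin{equation}\label{eq:CS}
\Phi(\|\cdot\|,q)-\cL(pq)\le\frac12\Big(\Theta_1+\int_0^1\frac{m\,d\tau}{\Theta(\tau)}\Big).
\end{equation}
Interpolate $p$ and $q$ linearly to functions on $[0,k]$, and let $\zeta=c_j$ on $(j-1,j]$. View $\Theta$ as a function on $[0,k]$, so that $d\Theta=-\zeta\,dp$. Define $\Gamma$ by $d\Gamma=\zeta\,dq$ and $\Gamma(0)=m/\Theta(0)$. We have $\|z\|\le\frac12(\Gamma(k)+\|z\|^2/\Gamma(k))$. The Gaussian integrals in \eqref{eq:rec} are explicit for this quadratic, and they give
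\[
2\Phi(\|\cdot\|,q)\le\Gamma(k)+m\int\frac{dq}\Gamma .
\]
Let $\Lambda=\Gamma\Theta/m$. The function $\log\Lambda-\Lambda+1$ is nonpositive and vanishes at $0$, while $1/\zeta$ is positive and nonincreasing. Summation by parts gives $\int\zeta^{-1}d(\log\Lambda-\Lambda)\le0$, that is,
\[
m\int\frac{dq}\Gamma\le m\int\frac{dp}\Theta+\int\Theta\,dq-\int\Gamma\,dp .
\]
Finally, $\int\Theta\,dq=\Theta_1+\int\zeta q\,dp$ and $\int\Gamma\,dp=\Gamma(k)-\int\zeta p\,dq$. Since $\int\zeta\,d(pq)=2\cL(pq)$, this proves \eqref{eq:CS}.

\medskip\noindent\textbf{\emph{3) Changing the path.}}
Apply Lemma \ref{lem:lower} with $K(q)=q^2/2$ and $\beta=\sqrt NJ^{1/6}$. Fix a cell $A$ with path $p\in\Q$, and write $\zeta=\zeta_p$. Taking $q=p$ in the lemma gives
\begin{equation}\label{eq:SK}
\Phi(\varphi_A,p)\le v'+\frac12\int_0^1\tau\zeta\,d\tau,\qquad v'=v+C\epsilon_\beta .
\end{equation}
From $p$ we build a path suited to the norm. Put $\Xi=\Xi(v',w)$. For $\tau_0\in(0,1]$ and $\chi_0\ge0$ with $(1-\tau_0)\chi_0=0$, let $\chi(\tau)=\chi_0+\int_\tau^{\tau_0}\zeta$ on $[0,\tau_0]$. In the rest of this step, integrals in $\tau$ without limits are over $[0,\tau_0]$.

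Let $\tau_0$ increase from $0$ to $1$, and then let $\chi_0$ increase from $0$ to $\infty$. The quantity $\int(\sqrt m+\chi)^2$ passes through all positive values, so we may choose the parameters to make it $\Xi^2$. Define
\[
\theta=\frac{\sqrt m+\chi}{\Xi},\qquad P(\tau)=\int_0^\tau\theta^2,\qquad
\tilde\zeta(P(\tau))=\frac{\sqrt m\,\zeta(\tau)}{\Xi\,\theta(\tau)^2}.
\]
Then $P(\tau_0)=1$, and $\tilde\zeta$ is nondecreasing with $0<\tilde\zeta\le c_k\Xi/\sqrt m$.

Let $\tilde\Phi$ be the right side of \eqref{eq:mart} on $[0,1]$ with $\tilde\zeta$ in place of $\zeta_p$. The deterministic time change $P$ gives
\[
\Xi\,\tilde\Phi=\sup_x\E\Big[\sqrt m\Big(x^TB_{\tau_0}+\frac12\int\zeta\|\E_\tau x\|^2d\tau\Big)+x^T\!\int\chi\,dB\Big],
\]
where $x$ is now determined by the path up to time $\tau_0$. Such an $x$ is admissible in \eqref{eq:mart}, with $\|\E_\tau x\|=1$ for $\tau\ge\tau_0$. So by \eqref{eq:SK}, the expectation of the inner bracket is at most
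\[
v'+\frac12\int_0^1\tau\zeta-\frac12\int_{\tau_0}^1\zeta\ \le\ v'+\frac12\int\tau\zeta\ =\ v'+\frac12\Big(\int\chi-\tau_0\chi_0\Big).
\]
The last term in $\Xi\,\tilde\Phi$ contributes at most $w(\int\chi^2)^{1/2}\le\frac12(w^2+\int\chi^2)$.

Next take $\Theta_1=\sqrt m\,\theta(\tau_0)$, and let $\tilde S$ be the right side of \eqref{eq:CS} with $\tilde\zeta$ in place of $\zeta_p$. Then $\Theta(P(\tau))=\sqrt m\,\theta(\tau)$, so
\[
\Xi\,\tilde S=\frac{\sqrt m}2\Big(\sqrt m+\chi_0+\int(\sqrt m+\chi)\Big).
\]
Adding the two estimates and using $\chi_0=\tau_0\chi_0$, we get
\begin{equation}\label{eq:key}
\Xi\,(\tilde\Phi+\tilde S)\le\frac12\big(m+2\sqrt m\,v'+w^2\big)+\frac12\int(\sqrt m+\chi)^2=\Xi^2 .
\end{equation}

\medskip\noindent\textbf{\emph{4) Collecting the errors.}}
Put $\beta'=\beta\,\Xi/\sqrt m$ and $c'=\beta'/(k+1)$. Round $\tilde\zeta$ up to a multiple of $c'$. The result is $\zeta_{p'}$ for some $p'\in\Q$, with $\beta'$ in the role of $\beta$. Rounding increases $\tilde\Phi$ by at most $c'/2$ and does not increase $\tilde S$. Lemma \ref{lem:upper} at $\beta'$, together with \eqref{eq:CS} and \eqref{eq:key}, gives
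\[
\E\max_{x\in A}\|Gx\|\le\Xi+C\epsilon_{\beta'} .
\]
Suppose that $\sqrt m\ge\sqrt NJ^{-1/6}$. Since $v',w\le C\sqrt N$, we have $\beta\le\beta'\le C\sqrt NJ^{1/3}$, and hence $\epsilon_{\beta'}\le CN^{22/45}$. Also $\Xi\le\Xi(v,w)+C\epsilon_\beta$. Take the union over cells as in Section \ref{sec:connect}. For smaller $m$, use \eqref{eq:classical} and $w\le\Xi(v,w)$ instead. In both cases the error is $CN^{22/45}$, and the same reduction to a net yields
\begin{equation}\label{eq:upplus}
\E\max_{x\in\X}\|Gx\|\le\Xi(v,w)+CN_*^{0.49}.
\end{equation}

\subsection{Removing the dependence on the dimension}

The number $N_*$ can be much larger than $w^2$. We now obtain an error that depends on $w$ alone. We may assume that $w$ is large, since otherwise \eqref{eq:classical} suffices.

By the majorizing measure theorem \cite{Tal}, there is an increasing sequence of partitions $\mathcal P_j$ of $\X$ with $|\mathcal P_j|\le2^{2^j}$ and
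\[
\sum_j2^{j/2}\operatorname{diam}\mathcal P_j(x)\le Cw\qquad\text{for every }x\in\X,
\]
where $\mathcal P_j(x)$ is the cell containing $x$. Put $\varepsilon=C/\log w$. For each $x$, some $j$ with $w^2\le2^j\le w^{2.02}$ satisfies $2^{j/2}\operatorname{diam}\mathcal P_j(x)\le\varepsilon w$. Stop at the first such $j$. This defines a partition of $\X$ into at most $e^{Cw^{2.02}}$ cells $A$, with diameters $d_A\le\varepsilon$. If random variables $Z_A$ satisfy $\mathbb P(Z_A>td_A)\le e^{-t^2/2}$ for $t>0$, a union bound at each level gives
\begin{equation}\label{eq:union}
\E\max_A\,(Z_A)_+\le C\varepsilon w .
\end{equation}
Fix a point $x_A$ in each cell.

The variable $\max_{x\in A}(Q(x)-Q(x_A))$ is $d_A$-Lipschitz in $W$. By \eqref{eq:incr} and the Sudakov--Fernique inequality, its mean is at least $(1-\varepsilon)w(A)$. The same is true with $h^Tx$ in place of $Q$. Hence \eqref{eq:union} gives
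\begin{equation}\label{eq:widths}
\E\max_A\big(Q(x_A)+w(A)\big)\le v+C\varepsilon w,\qquad
\E\max_A\big(h^Tx_A+w(A)\big)\le w+C\varepsilon w .
\end{equation}

For $x\in A$ write $x=\rho x_A+x^\perp$ with $x^\perp\perp x_A$, and put $z=Gx_A$. Given $z$, the variable $M_A=\max_{x\in A}s\|Gx\|$ is $d_A$-Lipschitz in the rest of $G$. The classical principles, applied with the fixed offsets $\rho z$ \cite{Gor85}, give
\[
\E[M_A\mid z]\le\E_{g,h}\max_{x\in A}\Big(s\big\|\rho z+\|x^\perp\|g\big\|+h^Tx^\perp\Big).
\]
Rescaling $g$ to have length $\|z\|$ changes the norm on the right by at most $\varepsilon\,\big|\|g\|-\|z\|\big|$. After rescaling, that norm differs from $\|z\|$ by at most $2\varepsilon|z^Tg|/\|g\|$, because $\rho^2+\|x^\perp\|^2=1$. Therefore
\[
\E[M_A\mid z]\le s\|z\|+w(A)+C\varepsilon\big(1+\big|\|z\|-\sqrt m\big|\big).
\]
By \eqref{eq:classical} and concentration, $\E\max_A\big|\|Gx_A\|-\sqrt m\big|\le Cw$. With \eqref{eq:union} we get
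\[
\E\max_{x\in\X}s\|Gx\|\le\E\max_A\big(s\|Gx_A\|+w(A)\big)+C\varepsilon w .
\]

For an integer $0\le b\le w$, let $\X_b=\{x_A:\lfloor w(A)\rfloor=b\}$, and ignore the empty sets. Let $v_b$ and $w_b$ be the two widths of $\X_b$. Concentration gives
\[
\E\max_{x\in\X}s\|Gx\|\le\max_b\Big(\E\max_{x\in\X_b}s\|Gx\|+b\Big)+C\varepsilon w .
\]
By \eqref{eq:widths}, $v_b+b\le v+C\varepsilon w$ and $w_b+b\le w+C\varepsilon w$. Apply \eqref{eq:even} and \eqref{eq:upplus} to each $\X_b$. Their errors are at most $Cw^{0.99}\le C\varepsilon w$. For $s=-1$ this finishes the argument. For $s=1$, use $v_b\le w_b$ and squaring to see that
\[
\Xi(v_b,w_b)+b\le\Xi(v_b+b,w_b+b)\le\Xi(v,w)+C\varepsilon w .
\]

\begin{theorem}\label{thm:norm}
Let $\X\subset S^{n-1}$ be nonempty and compact, with Gaussian width $w$ and quadratic width $v$. Put $N_*=\min\{n,\log|\X|\}$ and $\Delta=C+C\min\{N_*^{0.49},\,w/\log(2+w)\}$, where $C$ is an absolute constant. For every $m\ge1$,
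\begin{gather}
\E\min_{x\in\X}\|Gx\|\ge\sqrt m-v-\Delta,\label{eq:thmmin}\\
\sqrt m+v-C\le\E\max_{x\in\X}\|Gx\|\le\sqrt{m+2\sqrt m\,v+w^2}+\Delta .\label{eq:thmmax}
\end{gather}
For fixed $\X$, both $\sqrt m-\E\min\|Gx\|$ and $\E\max\|Gx\|-\sqrt m$ converge to $v$ as $m\to\infty$.
\end{theorem}
\begin{proof}
For finite sets, the inequalities are \eqref{eq:even}, \eqref{eq:lowplus} and \eqref{eq:upplus}, together with the preceding reduction. Compact sets follow by approximation. As $m\to\infty$, the matrix $(G^TG-mI)/(2\sqrt m)$ converges in law to $(W+W^T)/(2\sqrt2)$. Hence $\|Gx\|-\sqrt m$ converges in law to $Q(x)$, uniformly on the sphere. Uniform integrability follows from \eqref{eq:classical} and concentration.
\end{proof}

The error $\Delta$ is of lower order than $v$ as $w\to\infty$. Indeed, the increments of $|h^Tx|$ are subgaussian with parameter $C\min_\pm\|x\pm x'\|\le C\sqrt{1-R^2}$. So Talagrand's comparison theorem \cite{Tal} and \eqref{eq:incr} give $w\le C(v+1)$.

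\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:norm}, the following hold.
\begin{enumerate}
\item If $t>0$ and $\sqrt m\ge v+\Delta+t$, then $\ker G$ meets $\X$ with probability at most $e^{-t^2/2}$.
\item Along any sequence of sets and dimensions with $w\to\infty$ and $w^2/m\to0$,
\[
\E\max_{x\in\X}\Big|\frac{\|Gx\|}{\sqrt m}-1\Big|=(1+o(1))\frac v{\sqrt m}.
\]
\item The slack in the Slepian bound satisfies
\[
\frac{\sqrt m}{\sqrt m+w}(w-v)-\Delta\le\sqrt m+w-\E\max_{x\in\X}\|Gx\|\le w-v+C.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 follows from \eqref{eq:thmmin} and concentration. For part 2, use $\Xi(v,w)\le\sqrt m+v+w^2/(2\sqrt m)$ and $w\le C(v+1)$. By concentration, the expected maximum of the two one-sided deviations exceeds the larger of their means by at most $C$. Part 3 follows from \eqref{eq:thmmax} and the identity $(\sqrt m+w)^2-\Xi(v,w)^2=2\sqrt m(w-v)$.
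\end{proof}

\subsection{Numerical values}

For $d$-sparse unit vectors, concentration and a union over supports give $v\le\sqrt d+\sqrt{\log\binom nd}$. On the other hand, $w^2\sim2d\log(n/d)$ as $d/n\to0$. In this regime, part 1 of Corollary \ref{cor} needs asymptotically at most half as many rows as Gordon's criterion.

For $\X=\{\pm1/\sqrt n\}^n$ one has $w/\sqrt n=\sqrt{2/\pi}$. The ratio $v/\sqrt n$ tends to the Parisi ground state constant, whose numerical value is about $0.76317$. Table \ref{tab} evaluates our bounds for the positive Hopfield form at $m=n$. The upper bound in \eqref{eq:thmmax} uses only these two constants, yet it agrees with the multilevel numerical evaluation to about $10^{-4}$. For the negative form, \eqref{eq:thmmin} gives $0.2368$ against Gordon's $0.2021$. There the lifted bound of \cite{Sto13}, computed specifically for the cube, is stronger than ours.

\begin{table}[h]
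\centering
\caption{Bounds on $\lim n^{-1/2}\,\E\max\|Gx\|$ over the cube, $m=n$}\label{tab}\vspace{.05in}
\begin{tabular}{||l|c||}\hline\hline
Slepian upper bound \eqref{eq:classical} & $1.7979$\\\hline
Lifted upper bound \cite{Sto13} & $1.7832$\\\hline
Upper bound in \eqref{eq:thmmax} & $1.7785$\\\hline
Multilevel numerical evaluation reported in \cite{Sto25} & $1.7784$\\\hline
Lower bound in \eqref{eq:thmmax} & $1.7632$\\\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}

For convex Lipschitz functions and arbitrary subsets of the sphere, the linear process in Gordon's principle can be replaced, up to an error $O(N_*^{0.49})$, by the Gaussian process with the same covariance. For the Euclidean norm, the quadratic width is the optimal replacement for the Gaussian width. It sharpens both classical bounds with a dimension-free error, and it determines the distortion of Gaussian embeddings to first order when $1\ll w^2\ll m$.

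Some questions remain. We did not optimize the error terms. For general convex $f$, our error depends on $N_*$ and not only on $w$. We also do not prove an upper bound on $\E\min\|Gx\|$ that complements \eqref{eq:thmmin} at finite $m$. The natural candidate, suggested by \eqref{eq:thmmax}, is $\sqrt{m-2\sqrt m\,v+w^2}$ up to lower order terms.

\end{document}
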